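\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}^{\mathrm{cp}}_T}
\newcommand{\bigo}{\widetilde{\mathcal{O}}}

\title{\bf A Short Proof of the Complete Policy Regret Bound\\ for Tallying Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a tallying bandit, the mean loss of an action depends on how often it occurs among the last $m$ actions played. Malik, Li and Singh proved that with $K$ actions and horizon $T$, a player can stay within $\bigo(mK\sqrt T)$ of the best action sequence with high probability. We give an elementary proof of about one page. The player cuts time into blocks of fixed length, and in each block minimizes a sum of lower confidence bounds. One of its options is to copy the optimal sequence for that block, and this observation is the whole treatment of memory. No cyclic policies, elimination, Markov decision processes or data dependent episodes are needed. The resulting bound is $\bigo(m\sqrt{KT})$, and it implies the original one with its logarithms and constants. Separately, we give a short analysis of the original algorithm, which removes a logarithmic term from its guarantee.
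\end{abstract}

\section{Introduction}
A recommendation that has been made often in the recent past may be received differently from one that has not. A learner facing such effects should be compared with the best \emph{sequence} of actions, evaluated on the history that this sequence would itself have created. The difference in total loss is called the \emph{complete policy regret} (CPR). Malik, Li and Singh~\cite{MLS22} introduced the tallying bandit as a model of this situation. Their main theorem states that a CPR of $\bigo(mK\sqrt T)$ is attainable, with no assumption on how the losses vary with the tallies.

Their proof approximates the optimal sequence by a cyclic one, and then runs successive elimination over all $K^{\sqrt T}$ cyclic policies. It takes eight lemmas. Work on neighboring models offers other routes, through average reward Markov decision processes (MDPs)~\cite{ABGK22}, linear bandits over cyclic policies~\cite{CLC23,ACH26}, and discounted Bellman equations~\cite{LJ26}. Each of these places a stationary benchmark between the player and the optimal sequence, and must then relate that benchmark to both.

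We show that the benchmark can be dropped. An optimistic player competes with every option open to it, so it can be compared with a different piece of the optimal sequence in each block of time. Our contributions are as follows.
\begin{itemize}
\item We prove the guarantee of~\cite{MLS22} using a simpler algorithm. The proof consists of Hoeffding's inequality, one chain of three inequalities, and the estimate $\sum_{i\le n}i^{-1/2}\le2\sqrt n$. It replaces the factor $1200K$ in the original bound by $8\sqrt K$.
\item The theorem of~\cite{MLS22} is stated for a particular algorithm, called SE-TB. We also prove that literal statement, in a slightly stronger form. The first proof does not depend on this one.
\end{itemize}

\section{Problem Formulation}
\subsection{Tallying Bandits \& Complete Policy Regret}
Let $\X$ be a set of $K$ actions, and let the memory $m$ and horizon $T$ be known positive integers. A \emph{policy} is a sequence $\pi\in\X^T$. Its \emph{label} at timestep $t$ is its current action together with the tally of that action:
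\[
z_t(\pi)=\Big(\pi_t,\ \#\big\{u:\ \max\{1,t-m+1\}\le u\le t,\ \pi_u=\pi_t\big\}\Big).
\]
Labels lie in $\Z=\X\times\{1,\dots,m\}$, and we write $d=|\Z|=Km$. Logarithms are natural unless a base is shown.

\begin{definition}[\cite{MLS22}]
A \emph{tallying bandit} is given by an unknown function $h:\Z\to[0,1]$. At timestep $t$ the player chooses $a_t\in\X$ and observes $Y_t\in[0,1]$, whose conditional mean given $a_t$ and the past is $h(z_t(a))$. The player's CPR is
\[
\Reg=\sum_{t=1}^T h(z_t(a))-\min_{\pi\in\X^T}\sum_{t=1}^T h(z_t(\pi)).
\]
\end{definition}

Our $h(x,y)$ is the $h_x(y)$ of~\cite{MLS22}, and independent observations are a special case. We say that the player \emph{visits} $z$ at timestep $t$ if $z_t(a)=z$. The player can compute the labels of any sequence. Beyond this, we use one property of labels, which holds because a label is a fixed function of the last $m$ actions.

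\begin{fact}\label{fact:local}
If the same string of actions is played after two different histories, its labels can differ only in its first $m-1$ positions. Hence its total mean loss changes by at most $m$.
\end{fact}

\subsection{The Guarantee To Be Proved}
Theorem~1 of~\cite{MLS22} asserts that for every $\delta\in(0,1)$, SE-TB achieves with probability at least $1-\delta$ the bound
\begin{equation}\label{eq:target}
\Reg\le1200\,Km\sqrt T\,\big(\sqrt\Lambda+\lambda\big),
\qquad\text{where}\quad
\Lambda=\log\frac{2d\log T}{\delta},\quad
\lambda=\log_2\frac{\sqrt T}{2d}.
\end{equation}
A lower bound on $T$ is implicit here. SE-TB has room for its first epoch only if $\sqrt T\ge4d$, and for fixed $T,\delta$ and large $d$ the right side of~\eqref{eq:target} is negative. We obtain~\eqref{eq:target} on the whole range $\sqrt T\ge2d$, that is, whenever $\lambda\ge0$. Outside this range every player has $\Reg\le T<2Km\sqrt T$.

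\section{Main Results}
\subsection{Optimism In Fixed Blocks}
Let $\widehat h_n(z)$ be the average of the observations from the first $n$ visits to $z$. Algorithm~\ref{alg:main} forms the usual lower confidence bound (LCB) for each label, and plays the block of actions that looks cheapest. It ignores the effect of this block on later ones.

\begin{algorithm}[H]
\caption{Block LCB}\label{alg:main}
\begin{algorithmic}[1]
\Require $K$, $m$, $T$ and $\delta\in(0,1)$
\State Set $B=\lceil\sqrt{T/K}\,\rceil$ and $L=\log(2dT/\delta)$.
\State Cut $\{1,\dots,T\}$ into consecutive blocks of length $B$, the last possibly shorter.
\For{each block $I$ in order}
\State For each label $z$ visited $n\ge1$ times so far, set $\ell_I(z)=\max\big\{0,\ \widehat h_n(z)-\sqrt{L/(2n)}\big\}$.
\State For each unvisited label $z$, set $\ell_I(z)=0$.
\State Given the actions already played, play $(a_t)_{t\in I}$ minimizing $\sum_{t\in I}\ell_I(z_t(a))$.
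\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every tallying bandit, every $T\ge1$ and every $\delta\in(0,1)$, Algorithm~\ref{alg:main} satisfies with probability at least $1-\delta$
\[
\Reg\le2m\sqrt{KT}+mK+\sqrt{8mKT\log(2mKT/\delta)}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
If $\sqrt T\ge2Km$, the bound of Theorem~\ref{thm:main} is at most $8m\sqrt{KT}\,(\sqrt\Lambda+\lambda)$. In particular, Algorithm~\ref{alg:main} achieves~\eqref{eq:target}.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}. The regret has three sources. Each block costs at most $m$ because the player enters it with the wrong history. Each label costs at most $B$ because its estimate can be one block out of date. The remainder is the estimation error of an ordinary bandit with $d$ arms. The choice of $B$ balances the first two costs, $mT/B$ and $dB$.

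\medskip\noindent\textbf{Optimality.} The lower bound in Theorem~2 of~\cite{MLS22} has order $\sqrt{mKT}$. Up to logarithms, Theorem~\ref{thm:main} is within a factor $\sqrt m$ of it, whereas~\eqref{eq:target} is within a factor $\sqrt{mK}$.

\medskip\noindent\textbf{Computation.} Choosing a block is a shortest path problem with $B$ layers and at most $K^m$ edges per layer. The running time is therefore polynomial in $T$, though still exponential in $m$.

\subsection{The Original Algorithm}
Fact~\ref{fact:local} also shortens the analysis of SE-TB, and shows that the term $\lambda$ in~\eqref{eq:target} is unnecessary. The description of SE-TB presupposes that $\sqrt T$ and its number of epochs $S=\log_2(\sqrt T/(4d)+1)$ are positive integers. We adopt that convention for the next theorem only.

\begin{theorem}\label{thm:se}
For every tallying bandit and every $\delta\in(0,1)$, SE-TB satisfies $\Reg\le93\,Km\sqrt{T\Lambda}$ with probability at least $1-\delta$.
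\end{theorem}

Appendix~\ref{app:se} restates SE-TB and proves Theorem~\ref{thm:se}.

\section{Related Work}
\noindent\textbf{Tallying Bandits.} The model and the guarantee are due to Malik, Li and Singh~\cite{MLS22}. They use Fact~\ref{fact:local}, in the language of MDPs, to show that some cyclic policy is nearly optimal. Elimination needs such a policy, because it needs one fixed candidate that survives every epoch. A weighted version of the model is studied in~\cite{MILS23}, under an additional assumption that makes a constant sequence nearly optimal.

\medskip\noindent\textbf{Optimism Through MDPs.} The simplest earlier routes that we know are those of~\cite{ABGK22} and~\cite{LJ26}. Awasthi et al.~\cite{ABGK22} adapt UCRL2~\cite{JOA10} to congested bandits, and obtain regret $\bigo(\sqrt{mKT}+m^2K)$ against stationary policies. Their losses are monotone in the tally, but the argument they outline does not appear to rely on this. It bounds the diameter of an MDP, compares each episode with the optimal average reward, and counts data dependent episodes. Related uses of optimism in deterministic MDPs appear in~\cite{Ort08,WLM18}.

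Liu and Jia~\cite{LJ26} treat linear bandits with a general known memory map, which include tallying bandits if labels are encoded as basis vectors of $\mathbb R^d$. They bound the span of a discounted value function, derive a Bellman decomposition of the regret, and use determinant doubling with the elliptical potential lemma. Both papers make the cost of switching plans an additive term that is logarithmic in $T$, which we do not. In exchange, our proof has no value function or average reward, and no random episodes to count.

\medskip\noindent\textbf{Optimism Over Blocks.} Playing in blocks to limit the effect of memory is an established device~\cite{ADT12}. The algorithms closest to ours choose whole blocks optimistically. This was done by Laforgue et al.~\cite{LCCG22} for last switch dependent bandits, and by Clerici et al.~\cite{CLC23} for linear bandits with memory. Ann et al.~\cite{ACH26} improved the rate of the latter from $T^{3/4}$ to $\sqrt T$, by showing that the block length enters the estimation error additively. Our balance between $mT/B$ and $dB$ is the same as theirs. Their proof uses a cyclic approximation, confidence ellipsoids, the elliptical potential lemma and an eigenvalue telescoping argument, none of which appears here.

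\medskip\noindent\textbf{Standard Ingredients.} The confidence bounds are those of UCB~\cite{ACF02}, and summing them over the parts of a composite action is the idea of combinatorial UCB~\cite{CWY13}. That stale estimates cost only an additive term is known from bandits with delayed feedback~\cite{JGS13}. We claim none of these tools. Our contribution is to observe that they suffice, once each block is compared directly with the same block of the optimal sequence.

\section{Discussion}
The proof of Theorem~\ref{thm:main} never uses that a tally is a count. Suppose that the mean loss is an unknown function of any known label that takes $d$ values and depends on the last $m$ actions. The same argument gives $\Reg\le mT/B+dB+\sqrt{8dT\log(2dT/\delta)}$ with probability at least $1-\delta$, for any block length $B$.

Two limitations remain. Like SE-TB, Algorithm~\ref{alg:main} must know $m$. Also, our analysis of fixed blocks does not reach the rate $\sqrt{mKT}$. The bound of~\cite{ABGK22} has that order once $T\ge m^3K$, and we do not know whether it is attainable for all $T\ge mK$.

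\appendix

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:main}
We use a standard form of the Azuma--Hoeffding inequality~\cite{Hoe63,Azu67}, whose proof is recalled in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Fix an integer $n\ge1$ and $L>0$. Let $J$ be a random set of at most $n$ timesteps, where membership of $t$ in $J$ is determined by $a_t$ and the past. Then with probability at least $1-2e^{-L}$,
\[
\Big|\sum_{t\in J}\big(Y_t-h(z_t(a))\big)\Big|\le\sqrt{nL/2}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Confidence bounds.} For each label $z$ and each $n\le T$, apply Lemma~\ref{lem:conc} to the first $n$ visits to $z$ (or to all visits, if there are fewer). With probability at least $1-2dTe^{-L}=1-\delta$, every average that the algorithm forms satisfies $|\widehat h_n(z)-h(z)|\le\sqrt{L/(2n)}$. Assume this event. If $z$ is visited $n$ times before block $I$, then
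\begin{equation}\label{eq:conf}
0\le\ell_I(z)\le h(z),\qquad\text{and}\qquad h(z)-\ell_I(z)\le\sqrt{2L/n}\quad\text{if }n\ge1.
\end{equation}

\noindent\textbf{Comparison with the optimum.} Let $\pi$ be an optimal policy, and fix a block $I$. The player could have copied $\pi$ on $I$. Let $\pi'$ be the resulting sequence, equal to $a$ before $I$ and to $\pi$ on $I$. The player's choice, then~\eqref{eq:conf}, then Fact~\ref{fact:local} give
\[
\sum_{t\in I}\ell_I(z_t(a))\ \le\ \sum_{t\in I}\ell_I(z_t(\pi'))\ \le\ \sum_{t\in I}h(z_t(\pi'))\ \le\ \sum_{t\in I}h(z_t(\pi))+m.
\]
The first block has no history, so there the final $m$ can be omitted. There are at most $T/B$ other blocks. Summing over blocks,
\begin{equation}\label{eq:decomp}
\Reg\le\frac{mT}{B}+\sum_I\sum_{t\in I}\big(h(z_t(a))-\ell_I(z_t(a))\big).
\end{equation}

\noindent\textbf{Summing the errors.} Fix a label $z$, and let $T_z$ be its total number of visits. Each of its first $B$ visits contributes at most $1$ to the double sum. For $j>B$, at least $j-B$ visits occur before the block containing the $j$th visit, so by~\eqref{eq:conf} the $j$th visit contributes at most $\sqrt{2L/(j-B)}$. The total contribution of $z$ is thus at most
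\[
B+\sum_{i=1}^{T_z}\sqrt{2L/i}\ \le\ B+\sqrt{8LT_z}.
\]
Since $\sum_zT_z=T$, the Cauchy--Schwarz inequality gives $\sum_z\sqrt{T_z}\le\sqrt{dT}$. So~\eqref{eq:decomp} becomes
\[
\Reg\le\frac{mT}{B}+dB+\sqrt{8dTL}.
\]
The theorem follows from $d=Km$ and $\sqrt{T/K}\le B\le\sqrt{T/K}+1$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:main}}
As $\sqrt T\ge2d$, we have $\lambda\ge0$ and $T\ge\max\{4,K\}$, and so $\Lambda\ge\log(2\log4)>1$. Writing $T=(2d)^2\,4^{\lambda}$,
\[
L=\log(2d/\delta)+2\log(2d)+\lambda\log4\ \le\ 3\Lambda+2\lambda\ \le\ 3\big(\sqrt\Lambda+\lambda\big)^2.
\]
The last term in Theorem~\ref{thm:main} is therefore at most $5\sqrt{mKT}\,(\sqrt\Lambda+\lambda)$. The other two terms sum to at most $3m\sqrt{KT}$. Since $\sqrt\Lambda+\lambda\ge1$, the claim follows.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Hoeffding's lemma~\cite{Hoe63} states that $\E\,e^{\theta(Y-\E Y)}\le e^{\theta^2/8}$ for every random variable $Y\in[0,1]$ and every real $\theta$. Let $M$ be the sum in Lemma~\ref{lem:conc}. Applying Hoeffding's lemma conditionally at timesteps $T,T-1,\dots,1$ gives $\E\,e^{\theta M-\theta^2|J|/8}\le1$, and hence $\E\,e^{\theta M}\le e^{\theta^2n/8}$. Markov's inequality with $\theta=\pm\sqrt{8L/n}$ bounds each tail by $e^{-2L+L}=e^{-L}$.\hfill$\blacksquare$

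\section{Proof of Theorem~\ref{thm:se}}\label{app:se}
This appendix is needed only for the statement about SE-TB. Its estimation and elimination steps follow~\cite{MLS22}. What changes is the treatment of memory: inequality~\eqref{eq:words} replaces the MDP reduction, the construction of a nearly optimal cyclic policy, and the charge for switching policies in each epoch.

\medskip\noindent\textbf{The algorithm.} Here $B=\sqrt T$. Since $S\ge1$, we have $B\ge4d\ge m$ and $2^S=B/(4d)+1\le B/(2d)$. Identify a cyclic policy with its period, a \emph{word} $w\in\X^B$. Let $N_z(w)$ be the fraction of positions in the second half of the string $ww$ that have label $z$. Put
\[
L'=\log(2dS/\delta),\qquad C_s=\sqrt{32\,dL'/(2^sB)},\qquad A_1=\X^B.
\]
In epoch $s=1,\dots,S$, SE-TB does the following.
\begin{enumerate}
\item For each label $z$, it picks $w_{s,z}\in A_s$ maximizing $N_z$, and plays this word $2^{s+1}$ times. By Fact~\ref{fact:local} applied to $w_{s,z}w_{s,z}$, the last $2^s$ copies contain exactly $n_{s,z}=2^sBN_z(w_{s,z})$ visits to $z$. Let $\overline h_s(z)$ be the average of their observations, or $0$ if $n_{s,z}=0$.
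\item It sets $\widehat\mu_s(w)=\sum_zN_z(w)\overline h_s(z)$ and $A_{s+1}=\{w\in A_s:\widehat\mu_s(w)\le\min_{A_s}\widehat\mu_s+2C_s\}$.
\end{enumerate}
Epoch $s$ plays $2^{s+1}d$ words, so the whole run consists of $4d(2^S-1)=B$ words $w_1,\dots,w_B$.

\medskip\noindent\textbf{Removing the memory.} Let $\mu(w)=\sum_zN_z(w)h(z)$, and let $w^\star$ minimize $\mu$. By Fact~\ref{fact:local}, the mean loss of a word $w$ after any history is within $m$ of $B\mu(w)$. Apply this to the $B$ words of the player and to the $B$ words of an optimal policy. Each of the latter has $\mu\ge\mu(w^\star)$, so
\begin{equation}\label{eq:words}
\Reg\le2mB+B\sum_{k=1}^B\big(\mu(w_k)-\mu(w^\star)\big).
\end{equation}

\noindent\textbf{Estimation and elimination.} The history before epoch $s$ determines $n_{s,z}$ and the timesteps averaged in $\overline h_s(z)$. Apply Lemma~\ref{lem:conc} conditionally on that history, and take a union bound over $(s,z)$. With probability at least $1-\delta$, we have $|\overline h_s(z)-h(z)|\le\sqrt{L'/(2n_{s,z})}$ whenever $n_{s,z}>0$. Assume this event. Every $w\in A_s$ satisfies $n_{s,z}\ge2^sBN_z(w)$ and $\sum_zN_z(w)=1$, so
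\[
|\widehat\mu_s(w)-\mu(w)|\le\sqrt{\frac{L'}{2^{s+1}B}}\ \sum_z\sqrt{N_z(w)}\le\sqrt{\frac{dL'}{2^{s+1}B}}=\frac{C_s}{8}.
\]
If $w^\star\in A_s$, it follows that $\widehat\mu_s(w^\star)\le\min_{A_s}\widehat\mu_s+C_s/4$. Thus $w^\star$ is never eliminated. Every $w\in A_{s+1}$ then has $\widehat\mu_s(w)\le\widehat\mu_s(w^\star)+2C_s$, and so $\mu(w)-\mu(w^\star)\le9C_s/4$.

\medskip\noindent\textbf{Summing over epochs.} In~\eqref{eq:words}, use the bound $1$ for the $4d$ words of the first epoch, and the bound $9C_s/4$ for the $2^{s+2}d$ words of epoch $s+1$. This gives
\[
\Reg\le2mB+4dB+9dB\sum_{s=1}^{S-1}2^sC_s
\le6dB+9d\sqrt{32\,dBL'}\,\frac{2^{S/2}}{\sqrt2-1}
\le6dB+87\,dB\sqrt{L'},
\]
where the last step uses $2^S\le B/(2d)$. Finally, $S\le\log_2B\le\log T$ gives $L'\le\Lambda$, and $T\ge16$ gives $\Lambda\ge1$. Hence $\Reg\le93\,dB\sqrt\Lambda$.\hfill$\blacksquare$

\end{document}
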